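# Quadratic or $d^{3/2}$: A Dichotomy for Tensor Models with Sparse Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tensor models score an entry by summing a fixed function $\kappa$ over the coordinates of three embedding vectors. Zhang, Sharan, Charikar and Liang showed that when $\kappa$ is quadratic, a $d\times d\times d$ tensor can be completed from a nearly linear number of entries. We determine which other models share this property. If $\kappa$ is a sum of functions of two arguments, fitting a quadratic tensor to $O(d)$ entries suffices. For every other continuous $\kappa$, the polynomial-time sample exponent is exactly $3/2$, assuming the hardness of sparse learning parity with noise (LPN). The lower bound holds even when every observed entry is exact. For example, translational embeddings in $\ell_p$ are data efficient only for $p=2$. We extend the classification to all orders and to clean binary labels. We also show that noiseless CP completion needs $d^{9/8-o(1)}$ entries already at rank two.

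## 1 Introduction

Recommendation systems and knowledge bases record relations among three kinds of objects, and only a few entries are observed per object. Predicting the rest requires a model. A common choice assigns an embedding to every index and sets

$$T_{i,j,k}=\frac1r\sum_{l=1}^r\kappa(A_{i,l},B_{j,l},C_{k,l}).\tag{1}$$

The CP model has $\kappa=xyz$. The pairwise interaction model [21] has $\kappa=xy+xz+yz$. The translational model TransE [7] has $\kappa=|x+y-z|^p$, and is used with both $p=1$ and $p=2$.

Zhang, Sharan, Charikar and Liang [24] studied (1) with bounded embeddings and exact observations. They proved that a nearly linear number of entries suffices for every quadratic $\kappa$. Their guarantee depends on the size of the embeddings and not on the rank. They contrasted it with the belief that CP needs $d^{3/2}$ entries, and suggested that this explains why quadratic models do well on sparse data.

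This leaves open which functions $\kappa$ are data efficient. Even the comparison with CP has a gap. The evidence for $d^{3/2}$ comes from *noisy* observations of a rank-one sign tensor [6, 15]. With exact observations, Gaussian elimination completes that tensor from $O(d\log d)$ entries.

**Main Results.** Call (1) a *$\kappa$-tensor* if its embedding coordinates lie in a fixed compact set. The rank $r$ is arbitrary. Call $\kappa$ *pairwise* if $\kappa(x,y,z)=f(x,y)+g(x,z)+h(y,z)$.

**Theorem 1.** *Let $\kappa$ be continuous.*

1. *If $\kappa$ is pairwise, then fitting a quadratic tensor to $O(d)$ random entries recovers every $\kappa$-tensor to any fixed mean squared error, in polynomial time.*
2. *Otherwise, $O(d^{3/2})$ entries suffice in polynomial time. Under the sparse LPN conjecture, for every $\gamma<3/2$ there is a fixed accuracy that no polynomial-time algorithm attains from $d^\gamma$ exact entries.*

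Without a limit on time, $O(d)$ entries suffice for every $\kappa$, so the dichotomy is computational. The hard tensors in Theorem 1 have polynomial rank. Section 5 gives the following bounds at small rank, where Conjecture A is noisy XOR at a constant noise rate and Conjecture B is sparse LPN.

| Observations | CP rank | Entries required | Conjecture |
|---|---|---|---|
| Exact | $2$ | $d^{9/8-c}$ | B |
| Clean binary labels, constant margin | $O(\log d)$ | $d^{3/2-c}$ | B |
| Exact, with 1% erased | $O(1)$ | $d^{3/2-c}$ | B |
| Rounded to $p$ binary places | $O((p+\log d)\log d)$ | $d^{3/2-c}$ | A |

Here $c>0$ is arbitrary, and constants may depend on it. The first three rows extend to every non-pairwise $\kappa$, with rank 40 in the first row.

Our technique is to combine many independent XOR instances by a deterministic rule in which each input is hidden by the inputs after it. The later instances then supply the noise that the earlier ones need.

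**Summary.** Under a standard hardness assumption, a model of the form (1) can be completed from linearly many entries exactly when the quadratic model can stand in for it. No model has an exponent strictly between $1$ and $3/2$.

**Notations.** For a tensor of order $k$, let $\|T\|^2=d^{-k}\sum_{t\in[d]^k}T_t^2$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the usual norms. An *atom* is a tensor product of vectors in $\{\pm1\}^d$. Negatives and entrywise products of atoms are atoms. "With high probability" means with probability $1-o(1)$ as $d\to\infty$. Algorithms may be randomized and may use real constants that depend on $\kappa$. We ignore the exponentially small error in sampling coins of irrational bias.

**Organization.** Section 2 defines the models and assumptions, and Section 3 reviews earlier work. Section 4 proves the dichotomy. Section 5 treats small rank, and Section 6 concludes. The appendices contain the deferred proofs.

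## 2 Preliminaries

We work at any fixed order $k$. Let $\mathcal X$ be a compact metric space and let $\kappa:\mathcal X^k\to\mathbb R$ be continuous and nonconstant. A $\kappa$-tensor of rank $r$ is

$$T_t=\frac1r\sum_{l=1}^r\kappa\big(A^{(1)}_{t_1,l},\dots,A^{(k)}_{t_k,l}\big),\qquad A^{(a)}\in\mathcal X^{d\times r}.$$

An *observation* is a pair $(t,T_t)$, with positions drawn independently and uniformly.

The *interaction order* $s(\kappa)$ is the least $s$ such that $\kappa$ is a sum of functions of at most $s$ arguments each. To compute it, fix $o\in\mathcal X$. Let $x^J$ agree with $x$ on $J$ and equal $o$ elsewhere, and put

$$\kappa_I(x)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\kappa(x^J).$$

Each $\kappa_I$ is continuous and depends only on the arguments in $I$. Inclusion–exclusion gives $\kappa=\sum_I\kappa_I$. A summand of $\kappa$ that ignores some argument in $I$ contributes nothing to $\kappa_I$. Hence $s(\kappa)=\max\{|I|:\kappa_I\not\equiv0\}$.

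**Example 1.** Every quadratic $\kappa$ has $s\le2$. The CP model has $s=k$, also when its factors are required to be nonnegative.

**Example 2.** For TransE, take $\mathcal X=[-1,1]$, $o=0$ and $\kappa=|x+y-z|^p$ with $p>0$. As in [24], the three modes have separate embeddings. Then $\kappa_{\{1,2,3\}}(1,1,1)=4-2^p$, so $s=3$ unless $p=2$.

In the problem $\mathrm{XOR}(s,\gamma,\eta)$, a uniformly random atom $\chi$ of order $s$ is hidden. We receive $\lceil d^\gamma\rceil$ independent pairs $(t,\chi_te)$, where $t$ is uniform and the independent sign $e$ is $-1$ with probability $\eta$. The task is to distinguish these from pairs with independent uniform labels. The problem is *hard* if every polynomial-time algorithm has advantage at most $1/2$ for all large $d$.

**Conjecture A (noisy XOR).** For all $s\ge3$ and $\gamma<s/2$, there is a constant $\eta\in(0,1/2)$ for which $\mathrm{XOR}(s,\gamma,\eta)$ is hard.

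**Conjecture B (sparse LPN).** For all $s\ge3$, $\delta\in(0,1)$ and $\gamma<1+(s/2-1)(1-\delta)$, the problem $\mathrm{XOR}(s,\gamma,d^{-\delta})$ is hard.

Conjecture B implies Conjecture A, since noise can be added. These assumptions originate with Feige [14] and Alekhnovich [1]. See [9] for the first and [2, 12, 20] for the second. They are usually stated with one set of $sd$ variables. To obtain our form, split the variables into $s$ groups and keep the constant fraction of equations that meet every group.

## 3 Related Work

We begin with algorithms. Chen, Lyu, King and Xu [10] recover pairwise interaction tensors by convex programming, and [24] treats all quadratic $\kappa$. For general low-rank tensors, Barak and Moitra [6] and Montanari and Sun [19] use about $d^{k/2}$ entries. Linear or nearly linear sample sizes are possible with norms not known to be tractable [16] or with side information [23]. Our upper bounds use known tools: the max-norm bound of Srebro and Shraibman [22] and the Gram matrix of an unfolding, as in [19].

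Our main contribution is the matching lower bound from exact entries. Barak and Moitra relate the $d^{3/2}$ barrier to refuting random XOR. Foster and Risteski [15] prove a lower bound for agnostic completion. Bangachev, Bresler, Tiegel and Vaikuntanathan [5] derive hardness of noisy completion from LWE and LPN. In these reductions the observed values differ from the target tensor. Daniely and Vardi [11] prove hardness for other noiseless learning problems, starting from local pseudorandom generators, which are already deterministic.

Several ideas we use come from cryptography and average-case complexity:

- Ding, Jain and Komargodski [13] build pseudorandom functions from LPN by recursively generating its noise from further instances. This is the closest precedent for our hybrid argument. Here we must also keep the tensor structure, a constant norm and the sharp exponent.
- Removing small noise by rounding is due to Banerjee, Peikert and Rosen [4].
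- Sparse errors are stored in low-rank form in [18, 20]. There the factors depend on the error positions, whereas our tensor is fixed before any position is sampled.
- Equation (2) below is a simple case of the rejection kernels of Brennan, Bresler and Huleihel [8].

## 4 Recovery Guarantees and Lower Bounds

**Theorem 2 (Restatement, for every order).** *Let $s=s(\kappa)$.*

1. *For every $\varepsilon>0$ there are a constant $C$ and a polynomial-time algorithm with the following guarantee. For all large $d$ and every $\kappa$-tensor $T$, it uses $Cd^{\max(1,s/2)}$ observations and achieves $\mathbb E\|\hat T-T\|^2\le\varepsilon$.*
2. *Let $s\ge3$ and $1\le\gamma<s/2$, and assume Conjecture B. There are constants $\bar\kappa$ and $\nu>0$ and a random $\kappa$-tensor of rank $\mathrm{poly}(d)$ with entries in $\{\bar\kappa-\nu,\bar\kappa+\nu\}$ such that every polynomial-time algorithm with $d^\gamma$ observations has $\|\hat T-T\|^2\ge\nu^2-o(1)$ with high probability.*
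3. *For the same $s$ and $\gamma$, Conjecture A alone gives a random $\kappa$-tensor on which every such algorithm has error $\Omega(1/\log d)$ with high probability.*

In part 2, the error $\nu^2$ is that of the constant prediction $\bar\kappa$. The proof needs Conjecture B only for an arbitrarily small $\delta$.

**Proof overview.** We first show that $\kappa$-tensors can represent any average of atoms of order $s$, up to a fixed affine map. We then give a condition under which a function of independent atoms has pseudorandom observations. The main step is to find a *deterministic* sign function that has pseudorandom observations and is a constant multiple of an average of atoms. We use the final sign of a biased random walk.

Throughout the lower bounds, $m=2\lceil d^\gamma\rceil$.

**Representing atoms.**

**Lemma 3.** *There are a set $I$ of $s$ modes and constants $\bar\kappa$ and $D\ne0$ such that, for any atoms $\chi^1,\dots,\chi^n$ of order $s$,*

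$$t\mapsto\bar\kappa+\frac Dn\sum_{l=1}^n\chi^l_{t_I}$$

*is a $\kappa$-tensor of rank $2^{s-1}n$.*

*Proof.* Choose $I$ and $x$ with $|I|=s$ and $\kappa_I(x)\ne0$. For $\sigma\in\{\pm1\}^I$ let $f(\sigma)=\kappa(x^{\{a:\sigma_a=1\}})$. Let $\bar\kappa$ be the mean of $f$. Its top Fourier coefficient is $D=2^{-s}\kappa_I(x)\ne0$. Averaging over sign changes of product one removes every other nonconstant character:

$$2^{1-s}\sum_{\tau:\,\prod_a\tau_a=1}f(\tau\sigma)=\bar\kappa+D\prod_{a\in I}\sigma_a.$$

Substitute the factor vectors of $\chi^l$ for $\sigma$. Each pair $(l,\tau)$ gives one embedding coordinate. ∎

**Pseudorandom observations.** Call a random list of $m$ position–label pairs *pseudorandom with label law $P$* if every polynomial-time algorithm has advantage $o(1)$ in distinguishing it from $m$ independent draws of $\mathrm{Unif}\times P$. Affine maps of the labels preserve this property, and so does appending independent uniform indices. By Lemma 3, we may therefore work with averages of atoms of order $s$.

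**Lemma 4.** *Suppose that $m$ observations of a random tensor $T$ are pseudorandom, with a label law of variance at least a known number $v$. Suppose that the entries and the labels are bounded by $\Lambda=O(\log d)$. Then every polynomial-time algorithm with $m/2$ observations has $\|\hat T-T\|^2\ge v-o(1)$ with high probability.*

*Proof.* Run the algorithm on the first half of the list. Clip its output to $[-\Lambda,\Lambda]$, which cannot increase the error. Compute the average squared error on the second half. By Chebyshev's inequality, this average is within $d^{-1/4}$ of its conditional mean with high probability.

For independent labels, that mean is at least $v$. By pseudorandomness, the average is also at least $v-d^{-1/4}$ with high probability for true observations. In that case its conditional mean is $\|\hat T-T\|^2$. ∎

**Removing the noise.** Let $G$ be a randomized function on $\{\pm1\}^N$. For a prefix $w$, let $P_w$ be the law of $G(u)$ when $u$ starts with $w$ and its other bits are uniform.

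**Definition 5.** $G$ is *$\eta$-masked* if a polynomial-time procedure does the following. For every prefix $w$ of length less than $N$ and every sign $b$, it receives $w$ and a copy of $b$ flipped with probability $\eta$. Its output law is within total variation distance $d^{-s}$ of $P_{wb}$.

There is a simple criterion. Given two laws $P_+$ and $P_-$, put

$$Q_\pm=\frac{(1-\eta)P_\pm-\eta P_\mp}{1-2\eta},\qquad\text{so that}\qquad(1-\eta)Q_\pm+\eta Q_\mp=P_\pm.\tag{2}$$

If $P_+$ and $P_-$ agree pointwise within a factor $(1-\eta)/\eta$, then $Q_\pm$ are probability laws. Sampling from $Q_y$ on the noisy input $y$ then produces $P_b$ exactly.

**Lemma 6.** *Suppose that $\mathrm{XOR}(s,\gamma',\eta)$ is hard, where $\gamma<\gamma'<s/2$. Let $G$ be $\eta$-masked with $N=d^{o(1)}$, and let $\chi^1,\dots,\chi^N$ be independent uniform atoms. Then $m$ pairs*

$$\big(t,\;G(\chi^1_t,\dots,\chi^N_t)\big),$$

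*with a uniform position and fresh randomness for $G$ in each pair, are pseudorandom with label law $P_\emptyset$.*

*Proof.* Let $H_l$ be the list in which the label at position $t$ is drawn from $P_{(\chi^1_t,\dots,\chi^l_t)}$. Suppose that an algorithm distinguishes $H_N$ from $H_0$ with constant advantage $a>0$ for infinitely many $d$.

Given $m$ pairs $(t,y)$ from an XOR instance, choose $l\in[N]$ uniformly and draw $\chi^1,\dots,\chi^{l-1}$. Apply the masking procedure to the prefix $(\chi^1_t,\dots,\chi^{l-1}_t)$ and the bit $y$, and run the distinguisher on the result.

For planted labels, the resulting list is within $md^{-s}$ of $H_l$, with the hidden atom as $\chi^l$. A uniform label is a noisy copy of a fresh uniform sign, and $P_w=(P_{w+}+P_{w-})/2$. So for uniform labels the list is within $md^{-s}$ of $H_{l-1}$. By telescoping, this test has advantage at least $a/N-2md^{-s}\ge a/(2N)$.

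To amplify, take $\lceil N^2\log d\rceil$ batches of $m$ pairs, which is at most $d^{\gamma'}$ pairs in total. Multiply the labels in each batch by a fresh random atom. The batches become independent instances. Compare the test's acceptance frequency with its frequency on equally many batches of uniform labels that we generate ourselves. By Hoeffding's inequality, this has advantage $1-o(1)$ along those $d$, a contradiction. ∎

**A hard tensor of bounded norm.**

*Proof of Theorem 2, part 2.* Choose $\gamma'$ and $\delta\in(0,1)$ with $\gamma<\gamma'<1+(s/2-1)(1-\delta)$, and let $\eta=d^{-\delta}$. Let $q$ be the largest power of two not exceeding $d^{\delta/2}$, and let $L=\lceil6s/\delta\rceil$. Note that $L$ is a constant.

*The function.* The input $u$ consists of one bit $u_0$ followed by $L$ blocks of $\log_2q$ bits. A block *fires* if all its bits are $+1$, which has probability $1/q$. Define a walk on $\mathbb Z+\frac12$ by $z_0=u_0/2$ and

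$$z_l=\begin{cases}z_{l-1}-\operatorname{sign}(z_{l-1})&\text{if block $l$ fires},\\ z_{l-1}+\operatorname{sign}(z_{l-1})&\text{otherwise}.\end{cases}$$

Put $g(u)=\operatorname{sign}(z_L)$ and $S_t=g(\chi^1_t,\dots,\chi^N_t)$, where $N=1+L\log_2q$.

*A masked version.* For $z>0$ define

$$\pi(z)=1-\tfrac1q(q-1)^{-(z-1/2)},\qquad\pi(-z)=1-\pi(z).$$

The first formula also holds at $z=-1/2$. Substituting it shows that, for every $z>0$,

$$\pi(z)=\big(1-\tfrac1q\big)\pi(z+1)+\tfrac1q\,\pi(z-1).$$

By symmetry, $\pi(z_l)$ is therefore a martingale for uniform $u$. Moreover, both $\pi$ and $1-\pi$ change by a factor of at most $q-1$ between neighboring states.

Let $G(u)$ be $+1$ with probability $\pi(z_L)$ and $-1$ otherwise. Given $u_0$, the probability of $+1$ is $\pi(u_0/2)$. Given a prefix whose last bit lies in block $l$, it is an explicit convex combination of $\pi(z_{l-1}-1)$ and $\pi(z_{l-1}+1)$. Hence $P_{w+}$ and $P_{w-}$ always agree within a factor

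$$(q-1)^2\le q^2-1\le(1-\eta)/\eta.$$

By (2), $G$ is $\eta$-masked.

*The two versions agree on the sample.* Let $F$ count the firing blocks and let $j=|z_L|-\frac12$. Then $j\ge\max(0,L-2F)$, so $(q-1)^{-j}\le(q-1)^{F-L/2}$. For uniform $u$,

$$\Pr[G(u)\ne g(u)]\le\mathbb E\,(q-1)^{F-L/2}=\Big(\frac{2\sqrt{q-1}}q\Big)^L\le\Big(\frac4q\Big)^{L/2}\le d^{-s},$$

since $q/4\ge d^{\delta/3}$ for large $d$. At every fixed position, the vector $(\chi^1_t,\dots,\chi^N_t)$ is uniform. By a union bound, $G$ and $g$ agree on all $m$ observations with high probability. Lemma 6 now shows that the exact observations of $S$ are pseudorandom, with uniform signs as the label law.

*The norm.* Let $f_l\in\{0,1\}$ indicate that block $l$ fires. There are signs $c_J$ such that

$$g(u)=u_0\sum_{J\subseteq[L]}c_J\prod_{l\in J}f_l\prod_{l\notin J}(1-f_l).$$

Expanding gives $3^L$ terms of the form $\pm u_0\prod_{l\in J'}f_l$. Each $f_l$ is the average of the $q$ parities of its block. Allowing repetitions, each term is thus an average of $q^L$ signed parities. A signed parity of atoms is an atom. Therefore

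$$3^{-L}S\text{ is an average of }(3q)^L\text{ atoms}.\tag{3}$$

By Lemma 3, $T_t=\bar\kappa+D3^{-L}S_{t_I}$ is a $\kappa$-tensor of polynomial rank. Apply Lemma 4, with $\nu=|D|3^{-L}$. ∎

Part 3 is proved in Appendix B.

**Polynomial time algorithms.** Part 1 uses one optimization routine, least squares over positive semidefinite matrices with bounded diagonal. This is a variant of the convex program in [24]. For $s\le2$ we apply it to the observations themselves. For $s\ge3$ we apply it to products of two observations that share $s-1$ indices, and $O(d^{s/2})$ observations contain enough such pairs. The proof is in Appendix A.

## 5 Tensors of Small Rank

### 5.1 Exact Entries at Rank Two

**Theorem 7.** *Assume Conjecture B for $s=3$ and $\delta=3/4$, and let $1\le\gamma<9/8$. There is a random tensor $S\in\{\pm1\}^{d\times d\times d}$ of CP rank at most two, with bounded factors, on which every polynomial-time algorithm with $d^\gamma$ exact observations has error at least $1-o(1)$ with high probability. For every non-pairwise $\kappa$ of order three, a nonconstant affine image of $S$ is a $\kappa$-tensor of rank $40$.*

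We use the following form of the Chen–Stein bound.

**Proposition 8 (Arratia, Goldstein and Gordon [3]).** *Let $X_1,\dots,X_m$ be indicators. Suppose that each $X_j$ is independent of $(X_{j'})_{j'\notin B_j}$, where $j\in B_j$. Put*

$$b_1=\sum_j\sum_{j'\in B_j}\mathbb EX_j\,\mathbb EX_{j'},\qquad b_2=\sum_j\sum_{j'\in B_j\setminus\{j\}}\mathbb E[X_jX_{j'}].$$

*Then $(X_j)$ is within total variation distance $O(b_1+b_2)$ of independent indicators with the same means.*

*Proof of Theorem 7.* Let $A,B,C\subseteq[d]$ contain each index independently with probability $\rho=d^{-1/4}$. Let $E=1_A\otimes1_B\otimes1_C$, let $\chi$ be an independent uniform atom, and set

$$S_t=\chi_t(1-2E_t).$$

This is a sum of two rank-one tensors.

Condition on the sampled positions $t^1,\dots,t^m$. Apply Proposition 8 to $X_j=E_{t^j}$, where $B_j$ consists of the samples that agree with $t^j$ in some mode. Two positions that agree in exactly $h$ modes satisfy $\mathbb E[X_jX_{j'}]=\rho^{6-h}$. Averaging over the positions gives

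$$\mathbb Eb_1\le\Big(m+\frac{3m^2}d\Big)\rho^6,\qquad\mathbb Eb_2\le m^2\Big(\frac{3\rho^5}d+\frac{3\rho^4}{d^2}+\frac{\rho^3}{d^3}\Big).$$

Both are $O(m^2d^{-9/4})=o(1)$. So the observations of $S$ are within total variation distance $o(1)$ of XOR samples with noise rate $\rho^3=d^{-3/4}$.

At this rate, Conjecture B applies to every $\gamma'<9/8$. The XOR samples are pseudorandom by Lemma 6, taking $N=1$ and $G$ to be the noisy copy of its input. Lemma 4 gives the error bound.

Finally, $E$ is an average of eight atoms, one of which is the all-ones tensor. Thus $4S$ is $3\chi$ minus seven atoms, and $\frac25S$ is an average of ten atoms. Lemma 3 gives rank $40$. ∎

Rank two cannot be lowered. At rank one, signs and logarithms of magnitudes satisfy linear equations, as in [17]. An entry is determined whenever its incidence vector lies in the span of those of the observed nonzero entries, over both $\mathbb F_2$ and $\mathbb Q$. Predict zero elsewhere. Both spans have dimension at most $3d$, so a leave-one-out count shows that $n$ observations leave an expected fraction of at most $6d/(n+1)$ wrong entries.

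### 5.2 Clean Binary Labels

A knowledge base reveals whether a triple holds, and not its score. Suppose that we observe $\operatorname{sign}(T_t-\theta)$, where $|T_t-\theta|\ge\nu$ for all $t$, with a fixed threshold $\theta$ and a fixed margin $\nu>0$.

**Corollary 9.** *If $s(\kappa)\le2$, then $O(d)$ labels give any fixed classification error in polynomial time, under any sampling distribution. If $s=s(\kappa)\ge3$ and Conjecture B holds, then for every $\gamma<s/2$ there are $\theta$, $\nu>0$ and a random $\kappa$-tensor of rank $O(\log d)$ on which every polynomial-time algorithm with $d^\gamma$ uniform labels has classification error at least $1/2-o(1)$.*

*Proof.* The first claim is proved in Appendix A. For the second, draw $O(9^L\log d)$ atoms at random from the average (3). By Hoeffding's inequality and a union bound, some such choice approximates $3^{-L}S$ within $3^{-L}/2$ in every entry. Lemma 3 then gives a $\kappa$-tensor with threshold $\bar\kappa$, margin $|D|3^{-L}/2$ and labels $\operatorname{sign}(D)S$. Repeat the proof of Lemma 4 with the zero-one loss. ∎

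### 5.3 Erased or Rounded Entries

The sharp exponent also holds at small rank if the algorithm must tolerate a few erasures or finite precision.

**Theorem 10.** *Let $s\ge3$ and $1\le\gamma<s/2$. Each error bound below holds with high probability for every polynomial-time algorithm with $d^\gamma$ observations of an order-$s$ tensor.*

1. *Assume Conjecture B and fix $\beta\in(0,1)$. There are a random sign tensor of constant CP rank and position-dependent erasure probabilities of expected value at most $\beta$ for which the error is at least $1-\beta-o(1)$. Every observation that is not erased is exact.*
2. *Assume Conjecture A and let $1\le p\le d^{o(1)}$. There is a weighted sum $W$ of $O((p+\log d)\log d)$ independent uniform atoms for which the error is at least $(1-o(1))\mathbb E\|W\|^2$, when observations are rounded down to multiples of $2^{-p}$.*

The proof is in Appendix B.

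**Discussions.** For fixed rank, exact values and no erasures, we prove only the exponent $9/8$. The tensor in Theorem 7 has bounded rows, which is the type of assumption made in [24], but its second component is sparse. The factors in Theorem 10 are sign vectors, although in part 2 their weights span a wide range.

Masking cannot close the remaining gap. If a masked function agrees with a deterministic $g$ on the whole sample, the last input bit can affect $g$ only with polynomially small probability. A function with $r$ nonzero Fourier coefficients is affected by each relevant bit with probability at least $1/r$.

**Question 11.** Does Conjecture B imply, for every $\gamma<3/2$, that tensors of some constant rank cannot be completed efficiently from $d^\gamma$ exact uniform entries?

## 6 Conclusions and Future Work

Under sparse LPN, the polynomial-time sample exponent of the model (1) is $\max(1,s/2)$, where $s$ is the interaction order of $\kappa$. Exact observations do not lower it. Every model with exponent one can be learned by fitting a quadratic tensor.

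Besides Question 11, two problems remain. One is to obtain constant error in the lower bound from Conjecture A alone. The other is to treat models in which several modes share their embeddings.

## References

1. M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
2. B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.
3. R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 1989.
4. A. Banerjee, C. Peikert, A. Rosen. Pseudorandom functions and lattices. *EUROCRYPT*, 2012.
5. K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
6. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
7. A. Bordes, N. Usunier, A. García-Durán, J. Weston, O. Yakhnenko. Translating embeddings for modeling multi-relational data. *NeurIPS*, 2013.
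8. M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
9. G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
10. S. Chen, M. Lyu, I. King, Z. Xu. Exact and stable recovery of pairwise interaction tensors. *NeurIPS*, 2013.
11. A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
12. Q. Dao, Y. Ishai, A. Jain, H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. *CRYPTO*, 2023.
13. Y. Ding, A. Jain, I. Komargodski. A new approach for LPN-based pseudorandom functions: low-depth and key-homomorphic. *STOC*, 2025.
14. U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
15. D. Foster, A. Risteski. Sum-of-squares meets square loss: fast rates for agnostic tensor completion. *COLT*, 2019.
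16. N. Ghadermarzy, Y. Plan, Ö. Yılmaz. Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965.
17. A. Gomez-Leos, O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss–Jordan. Preprint, 2024.
18. A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
19. A. Montanari, N. Sun. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 2018.
20. S. Ragavan, N. Vafa, V. Vaikuntanathan. Indistinguishability obfuscation from bilinear maps and LPN variants. *TCC*, 2024.
21. S. Rendle, L. Schmidt-Thieme. Pairwise interaction tensor factorization for personalized tag recommendation. *WSDM*, 2010.
22. N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
23. C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. *POMACS*, 2022.
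24. H. R. Zhang, V. Sharan, M. Charikar, Y. Liang. Recovery guarantees for quadratic tensors with sparse observations. *AISTATS*, 2019.

## A Proofs of the Upper Bounds

Let $B=\max|\kappa|$ and $\mathcal G(n,\alpha)=\{X\in\mathbb R^{n\times n}:X\succeq0,\ X_{ii}\le\alpha\}$. The squared and hinge losses can be minimized over this set to accuracy $o(1)$ in polynomial time.

**Lemma 12 (after [22]).** *Let $(H_j,y_j)_{j\le m}$ be independent and identically distributed. Suppose that $y_j$ is bounded and that the absolute values of the entries of $H_j$ sum to at most $k^2$. For the squared or hinge loss of the prediction $\langle H_j,X\rangle$, the empirical risk $\hat{\mathcal L}$ and the true risk $\mathcal L$ satisfy*

$$\mathbb E\sup_{X\in\mathcal G(n,\alpha)}|\hat{\mathcal L}(X)-\mathcal L(X)|=O\big(\sqrt{n/m}\big).$$

*The constant depends only on $k$, $\alpha$ and the bound on the labels.*

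*Proof.* Both losses are bounded and Lipschitz on the relevant range. By symmetrization and contraction, it suffices to bound $\mathbb E\sup_X|\langle Z,X\rangle|$, where $Z=m^{-1}\sum_j\sigma_jH_j$ and the $\sigma_j$ are random signs. Grothendieck's inequality bounds the supremum by $2\alpha\max_{u,v\in\{\pm1\}^n}u^\top Zv$. This is a maximum of $4^n$ sub-Gaussian variables with variance proxy $k^4/m$. ∎

*Proof of Theorem 2, part 1, for $s\le2$.* Fix $\tau>0$. Apply the Stone–Weierstrass theorem to the functions $\kappa_I$. It approximates $\kappa$ uniformly within $\tau$ by a finite sum $\sum_{a<b}\sum_jf_{abj}(x_a)g_{abj}(x_b)$ of continuous products.

Define vectors $u^{(a)}_i$ with one coordinate for each $(a,b,j,l)$. In that coordinate, mode $a$ holds $r^{-1/2}f_{abj}(A^{(a)}_{i,l})$, mode $b$ holds $r^{-1/2}g_{abj}(A^{(b)}_{i,l})$, and the other modes hold zero. Then

$$\Big|T_t-\sum_{a<b}\big\langle u^{(a)}_{t_a},u^{(b)}_{t_b}\big\rangle\Big|\le\tau\qquad\text{for all }t.$$

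The Gram matrix of these vectors lies in $\mathcal G(kd,\alpha)$, where $\alpha$ depends only on $\kappa$ and $\tau$. By Lemma 12, least squares over this set has expected error at most $\tau^2+O(\sqrt{d/m})+o(1)$. ∎

For Corollary 9, apply the same approximation to $2(\kappa-\theta)/\nu$ with $\tau=1$. This gives a feasible matrix with zero hinge loss. Minimizing the empirical hinge loss then has expected classification error $O(\sqrt{d/m})+o(1)$. Lemma 12 does not require uniform sampling.

*Proof of Theorem 2, part 1, for $s\ge3$.* Let $E_a$ average over mode $a$, and define the orthogonal projections $\Pi_J=\prod_{a\in J}(1-E_a)\prod_{a\notin J}E_a$. Since $T$ is a sum of tensors that each depend on at most $s$ modes, $T=\sum_{|J|\le s}\Pi_JT$. For $J\subseteq I$ we have $\Pi_JT=\Pi_JM$, where $M=\prod_{a\notin I}E_aT$.

It therefore suffices to estimate $M$, as a tensor of order $s$, for each $I$ of size $s$. Dropping the other indices turns an observation of $T$ into a bounded unbiased observation of $M$.

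*Approximation by constant rank.* Fix $\tau>0$. An average of $\lceil4B^2/\tau^2\rceil$ randomly chosen terms of $T$ has expected squared error at most $\tau^2/4$. Then replace $\kappa$ by a finite sum of products within $\tau/2$. This shows that $T$, and hence $M$, is within $\tau$ of a tensor of CP rank $r_0=r_0(\kappa,\tau)$.

*Estimating one mode.* Unfold $M$ along a mode into a $d\times F$ matrix, where $F=d^{s-1}$. Let $Z$ be this matrix times $d^{-s/2}$. Then $\Gamma=dZZ^\top$ lies in $\mathcal G(d,B^2)$. Two independent observations $(i,y)$ and $(i',y')$ from one uniformly random column satisfy $\mathbb E[yy'\mid i,i']=\Gamma_{ii'}$.

Let $n=C_0d$ and draw $\lceil2\sqrt{nF}\rceil=O(d^{s/2})$ observations. The number of columns hit at least twice has mean $(2+o(1))n$. These events are negatively correlated, so the variance is at most the mean. With high probability we can therefore choose $n$ such columns at random. Take the first two observations in each. If there are too few columns, output zero.

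By symmetry, the chosen columns form a uniform sample without replacement. It can be coupled with an independent sample so that the expected fraction of differing pairs is at most $n/F=o(1)$. Hence Lemma 12 holds for these pairs up to an additive $o(1)$. Least squares returns $\hat\Gamma\in\mathcal G(d,B^2)$ with $\mathbb E\|\hat\Gamma-\Gamma\|_F/d\le\xi$, where $\xi$ is as small as we wish for large $C_0$ and $d$.

Let $P$ project onto the top $R$ eigenvectors of $\hat\Gamma$. Since $\operatorname{tr}\hat\Gamma\le dB^2$,

$$\|(1-P)Z\|_{\rm op}^2\le B^2/R+\|\hat\Gamma-\Gamma\|_F/d.$$

The matrix $(1-P)Z$ is within Frobenius distance $\tau$ of rank $r_0$. For a large constant $R$ and small $\xi$, it follows that

$$\mathbb E\|(1-P)Z\|_F^2\le r_0(B^2/R+\xi)+\tau^2\le2\tau^2.$$

*Combining the modes.* Repeat this for all $s$ modes. The product of the $s$ projections changes $M$ by at most $2s\tau^2$ in expected squared norm. Its range has dimension $R^s$. Estimate the coefficients of $M$ in an orthonormal basis of this range by averaging $d$ fresh observations. This adds error at most $R^sB^2/d$. Choosing $\tau$ small completes the proof. ∎

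Without a limit on time, $O(d)$ observations suffice for every $\kappa$. By the Stone–Weierstrass theorem, $T$ is uniformly close to a constant multiple of the convex hull of the at most $2^{kd}$ atoms. The proof of Lemma 12 applies to least squares over that set; compare [16].

## B Proofs of Theorem 10 and Theorem 2, Part 3

*Proof of Theorem 10, part 1.* Choose $\gamma'$, $\delta$ and $\eta=d^{-\delta}$ as in Section 4. Put $\lambda=d^{-\delta/4}$ and $h=\lceil4s/\delta\rceil$. For $u\in\{\pm1\}^N$ let $U=\sum_lu_l$. Fix an odd constant $N$ so large that $\Pr[|U|<h]\le\beta/2$ for uniform $u$.

Let $S_t=\operatorname{sign}(\sum_l\chi^l_t)$. By its Fourier expansion, $S$ has CP rank at most $2^N$, and $2^NS$ is a sum of a constant number of atoms. Lemma 3 therefore transfers the result to every $\kappa$ of interaction order $s$.

For $\sigma=\pm1$, let $G(u)=\sigma$ with probability

$$(1-\beta/2)\,\lambda^{\max(h-\sigma U,\,0)},$$

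and let $G(u)$ be an erasure otherwise. The wrong sign has probability at most $\lambda^h\le d^{-s}$. An erasure has probability at least $\beta/4$ for large $d$.

Flipping one input bit changes each of the three probabilities by a factor of at most $\max(\lambda^{-2},4/\beta)\le(1-\eta)/\eta$. This bound survives averaging over the later bits. By (2), $G$ is $\eta$-masked.

Erase position $t$ with the probability that $G(\chi^1_t,\dots,\chi^N_t)\ne S_t$. The expected value of this probability is at most $\beta$. The resulting observations are within total variation distance $md^{-s}$ of the list in Lemma 6. Their label law is symmetric and puts mass at least $1-\beta$ on $\{\pm1\}$. Repeat the proof of Lemma 4, counting zero loss on erased labels. ∎

*Proof of Theorem 10, part 2.* Fix $\gamma'\in(\gamma,s/2)$ and the noise rate $\eta$ given by Conjecture A. Let $K=\lceil C_1\log d\rceil$ and $J=p+\lceil s\log_2d\rceil$. Split $u\in\{\pm1\}^{KJ}$ into $J$ blocks of $K$ bits, with sums $U_1,\dots,U_J$. Let $U_{J+1}$ be a sum of $K$ fresh random signs. Define

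$$g(u)=\sum_{j=1}^J2^{-j}U_j,\qquad G(u)=g(u)+2^{-J-1}U_{J+1},\qquad W_t=g(\chi^1_t,\dots,\chi^{KJ}_t).$$

*Masking.* Consider a bit $b$ in block $j$, and fix the bits before it. Then $G$ is the sum of $2^{-j-1}(2b+U_{j+1})$ and an independent term that we can sample. It suffices to simulate the laws $P_\pm$ of $\pm2+U_{j+1}$. For $y\equiv K\pmod2$ with $|y|<K$,

$$\frac{P_+(y)}{P_-(y)}=\frac{(K+y)(K+y+2)}{(K-y)(K-y+2)}.$$

For a small constant $\tau=\tau(\eta)$, this ratio and its inverse are at most $(1-\eta)/\eta$ whenever $|y|\le\tau K$. The other values of $y$ have probability $e^{-\Omega(\tau^2K)}$ under both laws. So the negative parts of $Q_\pm$ in (2) have mass $e^{-\Omega(K)}$. Replace $Q_\pm$ by their normalized positive parts. For large $C_1$ the simulation error is at most $d^{-s}$, and $G$ is $\eta$-masked.

*Rounding.* We have $|G-g|\le K2^{-J-1}$. Fix all bits except the first of each block. Then $g$ is uniform on an arithmetic progression with $2^J$ terms and spacing $2^{1-J}$. Modulo $2^{-p}$, it is uniform on $2^{J-1-p}$ equally spaced points. Hence $G$ and $g$ round differently with probability at most

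$$(K+2)2^{p-J}\le(K+2)d^{-s}=o(1/m).$$

By Lemma 6, the observations of the rounded tensor $W'$ are pseudorandom.

Let $v_0=\mathbb E\|W\|^2=K\sum_{j\le J}4^{-j}\ge K/4$. The labels are bounded by $K+1$ and have standard deviation at least $\sqrt{v_0}-2$. Since $|W'_t-W_t|\le1$, Lemma 4 gives $\|\hat W-W\|^2\ge(1-o(1))v_0$. ∎

*Proof of Theorem 2, part 3.* Take $p=\lceil s\log_2d\rceil$ above. We show that the rounded tensor $W'$ is itself in the model, up to an affine map.

The tensor $2^{J+s}W$ is a sum of at most $2^{J+s}K$ atoms. The entries of $W'-W$ are multiples of $2^{-J}$ of size at most $d^{-s}$. Every standard basis tensor is an average of $2^s$ atoms, because each standard basis vector is an average of two sign vectors. Hence $2^{J+s}(W'-W)$ is a sum of at most $2^{J+s}$ atoms.

Both counts are even, so we can pad with cancelling pairs to exactly $2^{J+s}(K+1)$ atoms. Thus $W'/(K+1)$ is an average of atoms. Its exact observations are pseudorandom, with label variance $\Omega(1/K)=\Omega(1/\log d)$. Lemmas 3 and 4 complete the proof. ∎
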